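\documentclass[a4paper, 11pt]{article}

\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath, amsfonts, amsthm, amssymb}
\usepackage[round]{natbib}
\usepackage[colorlinks=true, citecolor=blue]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\one}{\mathbf{1}}

\title{Contest success functions with headstarts: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\begin{abstract}
A contest success function turns a profile of efforts into a lottery over winners. For contests with at least three contestants, not all inactive, \cite{yu2025} characterizes the asymmetric Tullock function with headstarts by strict monotonicity, Luce's choice axiom, and relative homogeneity of counterfactual deviation. This paper gives a shorter, self-contained proof of that theorem. One explicit formula supplies all impact functions, one identity shows that they have a common shape, and a comparison with powers of two identifies the shape. The proof covers zero efforts and sub-contests, and it uses neither continuity nor any quoted result.
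\end{abstract}

\section{Introduction}
In a contest, several parties spend resources that they cannot recover, and one of them receives a prize. Lobbying, litigation, and research competitions are familiar cases. A model of any of them needs a contest success function (CSF), which specifies how likely each party is to win at given efforts.

The usual choice is the logit form, in which contestant $i$ wins with probability proportional to an impact $f_i(x_i)$ of her effort $x_i$. \cite{tullock1980} takes the impact to be a power of effort, and \cite{amegashie2006} takes it to be effort plus a constant. Work on favoritism lets both a multiplicative weight and an additive headstart vary across contestants \citep{franke2018, fu2020}. The family $f_i(x_i)=b_i+a_ix_i^r$ combines these features.

Axioms for the symmetric case without headstarts are due to \cite{skaperdas1996}. Unequal weights are treated by \cite{clark1998}, and draws by \cite{blavatskyy2010}. \cite{yu2025} obtains the whole family, for three or more contestants, by imposing scale invariance on the relative harm that two contestants do to each other. That paper contains two proofs. The first builds an auxiliary contest with draws and appeals to Blavatskyy's characterization. The second, which is the simplest earlier proof we know of, starts from a logit representation anchored at one contestant, invokes the solution of a Cauchy equation for each contestant, and then matches the exponents.

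This paper shortens the second proof and removes its reliance on outside results. Starting from the profile in which everybody exerts one unit of effort, we vary a single contestant's effort and record her odds against the field. Up to an explicit constant, these odds are her impact function. The homogeneity axiom, applied along one line of profiles, then shows that all impact functions are affine transformations of a single increasing multiplicative function. One chain of equivalences shows that this function is a power.

The theorem, the formula for the counterfactual deviation of a logit CSF, and the idea of studying the increments $f_i(x_i)-f_i(0)$ are Yu's. Comparing two alternatives through a third goes back to \cite{luce1959} and, for contests, to \cite{skaperdas1996}. Reading the components of a separable function off the axes through a base point is a standard device. The comparison of integer powers is the classical argument of Eudoxus, used in the same way by \citet[Appendix 2]{shannon1948}. Our contribution is to arrange these ingredients into a complete proof of about one page.

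Section \ref{sec:axiom} states the axioms and the theorem. Section \ref{sec:compare} compares the proof with the earlier ones, and Section \ref{sec:conclude} offers closing comments. The full proof is in Appendix \ref{apx:proof}.

\section{Axiomatization}\label{sec:axiom}
The model is that of \cite{yu2025}. The set of contestants is $N=\{1,\dots,n\}$ with $n\geq 3$. Contestant $i$ exerts effort $x_i\geq 0$ and is \emph{active} if $x_i>0$. The admissible profiles are those with an active contestant, $X=\mathbb{R}_+^N\setminus\{\mathbf{0}\}$. We write $x^M$ for the restriction of $x$ to $M\subseteq N$, $(t,x_{-i})$ for $x$ with its $i$th entry replaced by $t$, and $\one=(1,\dots,1)$.

\begin{definition}
A contest success function assigns to each $M\subseteq N$ with $|M|\geq 2$ and each $x^M\in\mathbb{R}_+^M\setminus\{\mathbf{0}\}$ a probability vector $(p_i^M(x^M))_{i\in M}$.
\end{definition}

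For the full contest we abbreviate $p_i^N$ to $p_i$.

\subsection{Standard axioms}
The first axiom makes extra effort useful to anyone who is not yet sure to win. The second identifies a sub-contest with the full contest conditioned on the winner being one of its members.

\medskip
\noindent\textbf{Strict monotonicity (SM)}: If $x\in X$, $p_i(x)<1$, and $t>x_i$, then $p_i(t,x_{-i})>p_i(x)$.

\medskip
\noindent\textbf{Luce's choice axiom (LCA)}: If $x\in X$, $i\in M\subseteq N$, and $p_i^M(x^M)$ is defined, then
\begin{equation*}
p_i(x)=p_i^M(x^M)\sum_{j\in M}p_j(x).
\end{equation*}

\subsection{Relative homogeneity of counterfactual deviation}
The counterfactual deviation is the fraction of $j$'s winning probability that is lost because of $i$'s effort:
\begin{equation*}
d_{ij}(x)=1-\frac{p_j(x)}{p_j(0,x_{-i})}.
\end{equation*}
It is defined when $(0,x_{-i})\in X$ and $p_j(0,x_{-i})>0$. Yu's axiom says that the ratio of two opposite deviations does not depend on the unit of effort.

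\medskip
\noindent\textbf{Relative homogeneity of counterfactual deviation (d-RH)}: If $x\in X$ and both $d_{ij}(x)$ and $d_{ji}(x)$ are positive, then
\begin{equation*}
\frac{d_{ij}(\lambda x)}{d_{ji}(\lambda x)}=\frac{d_{ij}(x)}{d_{ji}(x)}\qquad\text{for every }\lambda>0.
\end{equation*}

\subsection{The main theorem}
\begin{theorem}[\citealp{yu2025}]\label{thm:main}
Let $n\geq 3$. A CSF satisfies SM, LCA, and d-RH if and only if there are constants $r>0$, $a_j>0$, and $b_j\geq 0$ $(j\in N)$ such that
\begin{equation}\label{eq:main}
p_i^M(x^M)=\frac{b_i+a_ix_i^r}{\sum_{j\in M}(b_j+a_jx_j^r)}
\end{equation}
whenever $i\in M\subseteq N$, $|M|\geq 2$, and $x^M\neq\mathbf{0}$.
\end{theorem}

\begin{proof}[Sketch of proof]
The (if) part is a direct check. The (only if) part has four steps. Step 1 shows that an active contestant wins with positive probability. Step 2 shows that winning probabilities are proportional to the impacts
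\begin{equation*}
f_i(t)=[1-p_i(\one)]\,\frac{p_i(t,\one_{-i})}{1-p_i(t,\one_{-i})}.
\end{equation*}
Step 3 uses d-RH to write $f_i=b_i+a_ih$, with the same multiplicative function $h$ for all $i$. Step 4 shows that $h(t)=t^r$.
\end{proof}

Appendix \ref{apx:proof} gives the details. The (only if) part uses just the instances of d-RH listed below, so the (if) part recovers all the others.

\begin{corollary}\label{cor:line}
Let $n\geq 3$ and assume SM and LCA. If the condition in d-RH holds for the pairs $(1,j)$, $j\neq 1$, at the profiles $(t,1,\dots,1)$, $t>0$, then d-RH holds.
\end{corollary}

\section{Proof comparison}\label{sec:compare}
Yu's main proof \citep[Appendix A.1.2]{yu2025} needs three lemmas, an auxiliary CSF with draws, and separate arguments for zero and positive total headstart. Of these, we retain only the logit form, which we prove. The closer comparison is with the alternative proof \citep[Lemma 1 and Appendix A.1.3]{yu2025}, whose overall order we follow.

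\subsection{The logit form}
Yu's Lemma 1 fixes the effort of contestant 1 and measures the other contestants by their odds against her. This defines $f_1$ at one point, and gives the logit form at the profiles where contestant 1 exerts that effort. Reaching the remaining profiles takes a further argument, involving a third contestant, which is not written out there.\footnote{The need for a third contestant in such results is pointed out by \cite{blavatskyy2010} and \cite{yu2025}. For an example with $n=2$, let $p_2(x)=x_2^2/(x_1^2+x_1x_2+x_2^2)$. All three axioms hold, and the odds $p_1/p_2$ at $(s,t)$ are $Q(s,t)=s/t+(s/t)^2$. A logit form would require $Q(1,1)Q(2,2)=Q(1,2)Q(2,1)$, but the two sides are $4$ and $9/2$.} The sign and the monotonicity of the impact functions are then established separately.

Our formula treats all contestants alike and defines every $f_i$ on all of $\mathbb{R}_+$ at once. There is no anchor to release afterwards. Since $f_i$ is an increasing transformation of a winning probability, its sign and monotonicity can be read off the definition.

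Step 1 settles a point that the earlier proof takes for granted. SM is silent about a contestant who already wins for sure, so positivity does not follow just by comparing positive effort with zero effort. We exclude this exception using the axioms as stated.

\subsection{The power function}
The alternative proof separates variables to obtain a Cauchy equation for each contestant, quotes its continuous solutions from \cite{aczel1966}, and substitutes them back to show that the $n$ exponents agree. In our proof, setting $t=1$ in identity \eqref{eq:key} shows that the contestants share one function before any equation is solved. Only one exponent ever appears, and the function is identified by order alone.

The content of this last step is part of the theorem itself. Take any strictly increasing multiplicative $h:(0,\infty)\to(0,\infty)$ and put $h(0)=0$. The logit CSF with $f_i=h$ satisfies the three axioms, so Theorem \ref{thm:main} gives $h(t)=(b_1+a_1t^r)/(b_2+a_2)$. The values at $0$ and $1$ then force $h(t)=t^r$. Every proof of the theorem therefore establishes or quotes this fact.

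\section{Concluding remarks}\label{sec:conclude}
With three or more contestants, Yu's characterization rests on two observations. Under SM and LCA, a CSF is determined by the profiles that differ from $\one$ in at most one entry. Under d-RH as well, the normalized increments of impact along these $n$ lines are one and the same multiplicative function. The proof also displays the parameters: $b_i=f_i(0)$, $a_i=p_i(\one)-b_i$, and $2^r=[f_1(2)-b_1]/a_1$.

\newpage
\appendix
\section{Proof of Theorem \ref{thm:main}}\label{apx:proof}

(only if) \emph{Step 1: Active contestants can win.} Suppose that $x_k>0$ and $p_k(x)=0$. Choose $i$ with $p_i(x)>0$, and $j\notin\{i,k\}$. LCA gives $p_k^{\{i,k\}}(x_i,x_k)=0$, and hence $p_k(s,x_{-j})=0$ for every $s\geq 0$. Halve $k$'s effort in these profiles. Then $k$ wins for sure, since by SM any probability below one would have to rise strictly when her effort is restored. So $j$ has probability zero whatever his effort $s$, which contradicts SM.

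Thus, if $x_k>0$ and $i\neq k$, we may divide the two LCA equations for $M=\{i,k\}$ to find that
\begin{equation}\label{eq:odds}
p_i(x)/p_k(x)\quad\text{depends only on }(x_i,x_k).
\end{equation}

\emph{Step 2: The impact functions.} Let $w_i=p_i(\one)$ and $q_i(t)=p_i(t,\one_{-i})$ for $t\geq 0$. By Step 1, $0<w_i<1$ and $q_i(t)<1$. Hence
\begin{equation*}
f_i(t)=(1-w_i)\,\frac{q_i(t)}{1-q_i(t)}
\end{equation*}
is nonnegative and, by SM, strictly increasing. By \eqref{eq:odds}, the rivals of $i$ have the same mutual odds at $(t,\one_{-i})$ as at $\one$, so rival $k$ wins there with probability $[1-q_i(t)]\,w_k/(1-w_i)$. Using \eqref{eq:odds} again,
\begin{equation}\label{eq:unit}
p_i(y)/p_k(y)=f_i(y_i)/w_k\qquad\text{whenever }k\neq i\text{ and }y_k=1.
\end{equation}
Now take $x\in X$ and an active $j$. For $i\neq j$, choose $k\notin\{i,j\}$ and put $y=(1,x_{-k})$. Then \eqref{eq:odds} and \eqref{eq:unit} give $p_i(x)/p_j(x)=p_i(y)/p_j(y)=f_i(x_i)/f_j(x_j)$. As probabilities sum to one,
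\begin{equation}\label{eq:logit}
p_i(x)=f_i(x_i)/S(x)\quad\text{for all }i\in N,\qquad\text{where }S(x)=\textstyle\sum_{k\in N}f_k(x_k).
\end{equation}

\emph{Step 3: A common shape.} Write $f_i=b_i+a_ih_i$, with $b_i=f_i(0)\geq 0$ and $a_i=f_i(1)-f_i(0)>0$. Then $h_i$ is strictly increasing, $h_i(0)=0$, and $h_i(1)=1$. For distinct active $i$ and $j$, \eqref{eq:logit} yields
\begin{equation}\label{eq:dev}
d_{ij}(x)=1-\frac{S(0,x_{-i})}{S(x)}=\frac{a_ih_i(x_i)}{S(x)}>0.
\end{equation}
So d-RH for the pair $(1,j)$ at the profile $(t,\one_{-1})$ reads
\begin{equation}\label{eq:key}
h_1(\lambda t)=h_j(\lambda)\,h_1(t)\qquad(j\neq 1,\ \lambda>0,\ t>0).
\end{equation}
Setting $t=1$ shows that all the $h_j$ equal $h_1$. Call this function $h$. By \eqref{eq:key} it is multiplicative, so $h(t^m)=h(t)^m$ for all $t>0$ and all integers $m$.

\emph{Step 4: The exponent.} Let $r=\log_2h(2)>0$ and fix $t>0$. Since $h$ is strictly increasing, for all integers $m$ and all integers $\ell\geq 1$,
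\begin{equation*}
2^{m/\ell}\leq t\iff h(2^m)\leq h(t^\ell)\iff 2^{rm}\leq h(t)^\ell\iff 2^{m/\ell}\leq h(t)^{1/r}.
\end{equation*}
The numbers $2^{m/\ell}$ are dense in $(0,\infty)$, so $h(t)=t^r$. This also holds at $t=0$, and \eqref{eq:logit} becomes \eqref{eq:main} for $M=N$. For smaller $M$, extend $x^M\neq\mathbf{0}$ by zeros to $x\in X$, and divide the LCA equation by $\sum_{j\in M}p_j(x)>0$.

\medskip
(if) Under \eqref{eq:main}, LCA holds by cancellation. If $p_i(x)<1$, the rivals of $i$ have positive total impact, so $p_i$ increases strictly with $x_i$. This is SM. If $d_{ij}(x)$ and $d_{ji}(x)$ are positive, then $i$ and $j$ are both active, and $i\neq j$ because own effort never lowers $p_i$. The calculation in \eqref{eq:dev} gives $d_{ij}(x)/d_{ji}(x)=a_ix_i^r/(a_jx_j^r)$, which is unchanged when $x$ is replaced by $\lambda x$. This is d-RH. \qed

\end{document}
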